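# MODEL-FREE EVENT-TRIGGERED OPTIMAL CONSENSUS OF EULER–LAGRANGIAN SYSTEMS WITH POSITION FEEDBACK AND LIMITED TORQUE

Claude

*Autonomous unpublished manuscript*

We study optimal consensus of smooth, fully actuated Euler–Lagrangian (EL) agents on a connected undirected graph with bounded delays. The local costs are convex with Lipschitz gradients, and their sum is strongly convex. We construct one event-triggered controller that uses no model of the agents, no bound on the model, no velocity measurement and no global constant. Each agent observes its own position exactly and measures its gradient only at that position. Its broadcasts are separated by any prescribed time, and its torque is piecewise constant with no Zeno behavior. The agents converge globally and exponentially to the optimal point, with an exponent that does not depend on their mechanics. The torque may be confined to a compact convex set, provided that gravity lies in the interior of this set and a coercivity condition holds. Apart from the borderline case in which gravity touches the boundary of the set, both conditions are necessary if all costs, inertia matrices and initial states are to be covered.

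*Keywords:* optimal consensus, Euler–Lagrangian system, event-triggered control, model-free control, input saturation, output feedback

*Classification:* 93A14, 93C65, 93D21, 70Q05, 90C25

## 1. INTRODUCTION

In optimal consensus, a group of agents must meet at the minimizer of a sum of private costs. When the agents are robots or vehicles, the decision variable is a physical position, and a gradient is often available only where the agent stands. The optimization then has to be designed together with the EL dynamics. Algorithms with continuous communication are given in [2, 3, 4], and prescribed-time convergence with measured gradients is obtained in [5] for agents without gravity.

Event-triggered communication for this problem was studied by Wang, Deng, Ma and Du [1]. Their Theorem 3.1 gives global exponential convergence without Zeno behavior when every local cost is strongly convex. Their controller cancels the dynamics with the exact model, measures velocity, and applies a continuously varying torque of unrestricted size. Its gains depend on the Laplacian spectrum and on all the costs. The closest later results are those of Wang, Chen, Xin and Zeng [6], who allow unknown model parameters, and of Huang and Meng [7], who also remove the global information. Both treat parametric uncertainty by letting the agents track an auxiliary system.

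Dispensing with the model altogether is difficult even for one robot and a known target. The saturated position-feedback regulator of [8] is global and does not need the exact model, but it is tuned with bounds on the model. The velocity-free designs [9, 10] keep the tracking error inside a prescribed envelope, and in [9] the admissible design delay again depends on bounds on the model. Moreover, some manipulators are not globally regulated by any classical PID controller with scalar gains [11].

This paper strengthens Theorem 3.1 of [1] as follows.

1. One controller works for all smooth, fully actuated EL agents and needs no velocity. In contrast to parametric uncertainty [6, 7], the inertia matrix and the potential are arbitrary unknown functions. No regressor is used, and no uniform bound on the inertia or Coriolis terms is assumed.
2. The torque is piecewise constant and may be restricted to a given compact convex set. We determine which sets suffice, up to a borderline case.
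3. Convergence remains exact, global and exponential, uniformly on bounded sets of initial states. The exponent, and the bound on the number of broadcasts needed for a given accuracy, do not depend on the mechanics.
4. The minimum time between broadcasts is chosen freely, unknown bounded delays are allowed, and only the sum of the convex costs must be strongly convex. About the costs, an agent needs to know only a Lipschitz constant of its own gradient.

To our knowledge, the combination of the first two items with exponential convergence is new even for a single agent. The main idea is that the work done by a piecewise constant torque can be computed from positions alone. Each agent retunes its servo whenever this work, corrected by an artificial potential, exhausts a summable budget. This confines the unknown system to a compact set of positions, on which finitely many retunings suffice.

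Several ingredients are borrowed. The optimization recursion is a linearized ADMM as in [12], synchronized by waiting for the neighbors as in [13]. Letting a plant settle before each measurement is familiar from extremum seeking [14]. Switching gains when a test fails goes back to [15, 16], and adapting the sampling period to [17]. Online monitoring of work comes from [18], the exact energy balance under a zero-order hold from [19], and saturating the whole PD action from [20].

Section 2 contains the preliminaries and the problem. Section 3 presents the controller, the main theorem and the converse result. Section 4 gives an example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $|x|_A^2=x^TAx$, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. An $n\times n$ matrix acts on $\mathbb R^{nm}$ through its Kronecker product with $I_m$. The pseudoinverse of $A$ is $A^+$.

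## 2. PRELIMINARIES AND FORMULATION

### 2.1. Convex analysis

A differentiable function $f$ is $\omega$-strongly convex if $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\omega|x-y|^2$ for all $x,y$. If $f$ is convex with a $\theta$-Lipschitz gradient, then [21, Theorem 2.1.5]
$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\theta^{-1}|\nabla f(x)-\nabla f(y)|^2.\tag{1}$$
Let $\Omega$ be compact and convex. The projection $\Pi_\Omega$ is monotone and 1-Lipschitz, and
$$(x-\Pi_\Omega x)^T(d-\Pi_\Omega x)\le0\qquad\text{for all }d\in\Omega.\tag{2}$$
The support function $S_\Omega(x)=\max_{d\in\Omega}d^Tx$ is Lipschitz, positively homogeneous and subadditive.

### 2.2. Graph theory

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Agents $i$ and $j$ are neighbors if $a_{ij}>0$. Put $d_i=\sum_ja_{ij}$. The Laplacian $L=\operatorname{diag}(d_i)-[a_{ij}]$ satisfies $0\preceq L\preceq2\operatorname{diag}(d_i)$. If $\mathcal G$ is connected, the kernel of $L$ consists of the constant vectors.

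### 2.3. Problem formulation

Agent $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad q_i\in\mathbb R^m,\quad u_i\in U_i.\tag{3}$$
Here $M_i(q)$ is symmetric positive definite, $G_i=\nabla P_i$, and $M_i,P_i$ are of class $C^2$. The matrix $C_i$ is formed from the Christoffel symbols of $M_i$, so it is linear in $\dot q_i$ and $\dot M_i-2C_i$ is skew symmetric. None of these functions is known to the controller.

Agent $i$ knows $U_i$ and its own edge weights. It observes $q_i(t)$ and can measure $\nabla f_i(q_i(t))$, where $f_i$ is its cost. Messages between neighbors arrive in order, with arbitrary delays not exceeding an unknown $\tau_d\ge0$.

**Definition 2.1.** Optimal consensus is achieved if, from every initial state, $q_i(t)\to p^*$ and $\dot q_i(t)\to0$ for all $i$, where $p^*$ minimizes $f=\sum_if_i$.

**Assumption 2.2.** The graph $\mathcal G$ is connected. Each $f_i$ is convex with a $\theta_i$-Lipschitz gradient, where $\theta_i>0$ is known to agent $i$. The sum $f$ is $\omega$-strongly convex for some $\omega>0$.

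**Assumption 2.3.** For each $i$, either $U_i=\mathbb R^m$, or $U_i$ is compact and convex and

(a) $G_i(q)\in\operatorname{int}U_i$ for every $q$;

(b) $P_i(q)+S_{U_i}(-q)\to\infty$ as $|q|\to\infty$.

Condition (a) lets the actuators hold the agent still, and (b) lets them stop it. Both hold if $G_i(q)+\delta\mathbb B\subset U_i$ for some $\delta>0$ and all $q$. In the setting of [1] we have $U_i=\mathbb R^m$, so Assumption 2.3 imposes nothing.

## 3. MAIN RESULT

Fix any $\tau>0$, and put $\gamma=2/\tau$ and $\alpha=2\gamma$.

**Communication.** At its $k$th event time $t_k^i$, agent $i$ adopts a waypoint $x_i^k$ and broadcasts it. Initially $t_0^i=0$, $x_i^0=q_i(0)$, $y_i^{-1}=0$ and $b_i^0=1$. The next event time is
$$t_{k+1}^i=\inf\big\{t\ge t_k^i+\tau:\ |q_i(t)-x_i^k|\le b_i^k,\ \text{and }x_j^k\text{ has arrived from every neighbor }j\big\}.\tag{4}$$
At that time the agent measures $g_i^k=\nabla f_i(q_i(t_{k+1}^i))$ and sets
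$$\begin{aligned}
y_i^k&=y_i^{k-1}+(Lx^k)_i, & \Delta_i^{k+1}&=-\frac{g_i^k+y_i^k+(Lx^k)_i}{4\theta_i+2d_i},\\
x_i^{k+1}&=x_i^k+\Delta_i^{k+1}, & (b_i^{k+1})^2&=\tfrac12(b_i^k)^2+\tfrac12|\Delta_i^{k+1}|^2.
\end{aligned}\tag{5}$$

**Torque.** The rest of the controller is local, so we omit the index $i$. Let $r(t)=x^k$ on $[t_k,t_{k+1})$. The agent passes through stages $N=1,2,\dots$, which start at times $s_1=0,s_2,\dots$ defined below. Put
$$(\Omega_N,\nu_N)=(U,1)\ \text{ if $U$ is compact},\qquad(\Omega_N,\nu_N)=(N\mathbb B,N)\ \text{ if }U=\mathbb R^m.$$
With $S=S_{\Omega_1}$ we have $S_{\Omega_N}=\nu_NS$. Stage $N$ uses the gain $\kappa=N^8$, the period $h=N^{-12}/\alpha$ and the sampling instants $\sigma_l=s_N+lh$.

Write $q_l=q(\sigma_l)$ and $r_l=r(\sigma_l)$. Let $w_0=0$ and $w_l=(q_l-q_{l-1})/h$ for $l\ge1$. From $\sigma_l$ until $\sigma_{l+1}$, or until the stage ends, the agent applies the torque $u_l$ given by
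$$v_l=\Pi_{N^{-2}\mathbb B}\big(\alpha(r_l-q_l)\big),\qquad u_l=\Pi_{\Omega_N}\big(\xi_l+\kappa(v_l-w_l)\big),\qquad\xi_{l+1}=\xi_l+\alpha h(u_l-\xi_l).\tag{6}$$
We write $\xi(t)=\xi_l$ while $u_l$ is applied. Stage 1 starts with any $\xi_0\in\Omega_1$, and stage $N\ge2$ starts with $\xi_0=\xi(s_N-)$. Since $\alpha h\le1$, we always have $\xi_l\in\Omega_N$.

**Retuning.** The agent computes
$$\Lambda(t)=S(r(t)-q(t))-\sum_{0<t_k\le t}S(\Delta^k),\qquad E_N(t)=\int_{s_N}^tu^T\,dq+\nu_N\big(\Lambda(t)-\Lambda(s_N)\big).$$
The integral is a finite sum of torques times displacements, so it requires no velocity. The agent also keeps an envelope $\eta$ with $\eta(0)=1$ and $\dot\eta=-\gamma\eta$, except for two kinds of jumps:

- at $t_k$, $k\ge1$, it is increased by $2|\Delta^k|$;
- at $s_N$, $N\ge2$, it is multiplied by $e^{\gamma N^3}$.

The time $s_{N+1}$ is the first time after $s_N$ at which one of the trigger functions
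$$\chi_1=E_N-N^{-2},\qquad\chi_2=|q-r|-\eta,\qquad\chi_3=\Lambda-2+N^{-1}\tag{7}$$
is nonnegative. The function $\chi_3$ is used only if $U=\mathbb R^m$. When events coincide, the waypoint change is processed first, then (7) is tested, and then the new stage starts.

The trigger functions in use are negative at the start of each stage. They are right-continuous and can only jump downward. Hence every stage has positive length, and they are nonpositive on $[s_N,s_{N+1}]$. In particular, $|q-r|\le\eta$ at all times.

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 hold. There is $\rho\in(0,1)$, depending only on $L,\theta_1,\dots,\theta_n$ and $\omega$, with the following property. Let $\tau>0$ and*
$$\mu=\frac{\ln(1/\rho)}{\max\{\tau,\tau_d\}}.$$
*For every bounded set of initial states of (3), there is $K$ such that each solution of (3)–(7) starting in this set exists on $[0,\infty)$, has $u_i(t)\in U_i$, and satisfies the following for all $i$.*

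*(i) For all $t\ge0$,*
$$|q_i(t)-p^*|+|\dot q_i(t)|+|u_i(t)-G_i(p^*)|\le Ke^{-\mu t}.$$

*(ii) For all $k$, we have $\tau\le t_{k+1}^i-t_k^i<\infty$ and $|q_i(t_{k+1}^i)-p^*|\le K_0\rho^k$. The constant $K_0$ depends only on the graph, the costs, the $\theta_j$ and a bound on the initial positions.*

*(iii) Agent $i$ uses at most $K$ stages and updates its torque at most $K$ times in any interval of unit length. Along each solution, the times between its torque updates have a positive lower bound.*

We first prove one lemma for the network and one for a single agent.

**Lemma 3.2.** *Let Assumption 2.2 hold and let all $t_k^i$ be finite. Then $|x_i^k-p^*|+b_i^k\le K_0\rho^k$, with $\rho$ and $K_0$ as described in Theorem 3.1.*

*Proof.* Put $g_i^*=\nabla f_i(p^*)$, $\tilde x_i^k=x_i^k-p^*$, $\tilde y^k=y^k+g^*$ and $\hat q_i=q_i(t_{k+1}^i)$. Write $\Delta=\Delta^{k+1}$. The blocks of $y^k$ and of $g^*$ sum to zero, so $\tilde y^k\in\operatorname{range}L$. Let
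$$\Gamma=\operatorname{diag}(4\theta_i+2d_i)-L\succeq4\operatorname{diag}(\theta_i).$$
Then (5) gives
$$\Gamma\Delta=-(g^k-g^*)-\tilde y^{k+1},\qquad\tilde y^{k+1}-\tilde y^k=L\tilde x^{k+1}.\tag{8}$$
Let $W_k=|\tilde x^k|_\Gamma^2+|\tilde y^k|_{L^+}^2$. Taking the inner product of the first equation with $2\tilde x^{k+1}$ and using the second, we get
$$W_{k+1}-W_k+|\Delta|_\Gamma^2+|x^{k+1}|_L^2=-2(g^k-g^*)^T\tilde x^{k+1}.$$
By (1) and (4), the $i$th term on the right is at most
$$-\frac2{\theta_i}|g_i^k-g_i^*|^2+2|g_i^k-g_i^*|\,|x_i^{k+1}-\hat q_i|\le\frac{\theta_i}2|x_i^{k+1}-\hat q_i|^2\le\theta_i\big(|\Delta_i|^2+(b_i^k)^2\big).$$
Therefore $\mathcal W_k=W_k+4\sum_i\theta_i(b_i^k)^2$ satisfies
$$\mathcal W_{k+1}\le\mathcal W_k-D_k^2,\qquad D_k^2=\sum_i\theta_i\big(|\Delta_i|^2+(b_i^k)^2\big)+|x^{k+1}|_L^2.$$

In this paragraph the implied constants depend only on $L$, the $\theta_i$ and $\omega$. By connectedness, all $x_i^{k+1}$ and all $\hat q_i$ lie within $O(D_k)$ of the mean $\bar x$ of the $x_i^{k+1}$. Summing the blocks of the first equation in (8) gives $\sum_ig_i^k=O(D_k)$. Thus $\nabla f(\bar x)=O(D_k)$, and strong convexity gives $\bar x-p^*=O(D_k)$. It follows that $\tilde x^{k+1}$ and $g^k-g^*$ are $O(D_k)$. So are $\tilde y^{k+1}$, by (8), and $b_i^{k+1}$, by (5).

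Hence $\mathcal W_{k+1}\le K_1D_k^2$ for some such constant $K_1$. This gives $\mathcal W_{k+1}\le\rho^2\mathcal W_k$ with $\rho^2=K_1/(1+K_1)$. $\square$

**Lemma 3.3.** *Consider one agent satisfying Assumption 2.3 under (6) and (7). Let $r$ be any right-continuous piecewise constant signal with $r(0)=q(0)$, whose jumps $\Delta^k$ occur at least $\tau$ apart. Suppose that*
$$|q(0)|+|\dot q(0)|\le R,\qquad\sum_k|\Delta^k|^{1/12}\le R.$$
*Then the solution exists on $[0,\infty)$, has at most $K$ stages, and satisfies*
$$|q-r|+|\dot q|+|u-G(q)|\le K\eta.$$
*Here $K$ depends only on $M,P,U,\tau$ and $R$.*

*Proof.* The positive constants $K$ and $c$ may change from line to line. They, the constants in $O(\cdot)$, and the meaning of "large $N$" depend only on $M,P,U,\tau,R$. Note that $\sum_k|\Delta^k|\le R^{12}$.

*Step 1: a priori bounds.* Let $T=\frac12\dot q^TM(q)\dot q$ and $H=T+P(q)$, so that $\dot H=u^T\dot q$. In stage $N$, the inequality $\chi_1\le0$ reads
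$$H(t)+\nu_N\Lambda(t)\le H(s_N)+\nu_N\Lambda(s_N)+N^{-2}.\tag{9}$$
If $U$ is compact, summing over the stages gives $H+\Lambda\le H(0)+2$. Since $\Lambda\ge S(-q)-K$, Assumption 2.3(b) bounds both $q$ and $T$.

If $U=\mathbb R^m$, then $\chi_3\le0$ bounds $q$. Put $Z_N=H(s_N)+N(\Lambda(s_N)-2)$. By (9) and $\chi_3\le0$,
$$Z_{N+1}\le Z_N+N^{-2}+\Lambda(s_{N+1})-2\le Z_N+N^{-2}-N^{-1}.$$
So in stage $N$ we have $H\le K-\ln N+N(2-\Lambda)$, which gives $T\le KN$. If $\chi_3=0$, the same inequality gives $H\le K-\ln N$. Since $q$ is bounded, $H$ is bounded below. Therefore $\chi_3$ cannot end a stage with large $N$.

In both cases $q$ and $r$ stay in a fixed closed ball $Q$, and in stage $N$
$$|\dot q|^2+|\ddot q|+\max_{d\in\Omega_N}|d|\le KN.\tag{10}$$
In particular, the solution cannot escape within a stage. On $Q$, the maps $M$, $M^{-1}$ and $G$ are bounded and Lipschitz. Also, there is $\delta>0$ such that $G(q)+\delta\mathbb B\subset\Omega_N$ for all $q\in Q$ and all large $N$.

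*Step 2: the envelope bounds the unmeasured state.* We claim that at every time $t$ of stage $N$,
$$|\dot q|+|u-G(q)|+|\xi-G(q)|\le KN^{20}\eta(t).\tag{11}$$
For $t<\tau$ this follows from (10), because $\eta(t)\ge e^{-2}$.

Let $t\ge\tau$. On $[t-\tau,t]$ we have $\eta\le e^2\eta(t)$, and the jumps of $r$ there total at most $K\eta(t)$. So $q$ oscillates by at most $K\eta(t)$ on this interval. All sampling periods are at most $\tau/4$. Hence each sample whose torque is applied during $[t-\tau/2,t]$ satisfies
$$|w_l|+|v_l|\le KN^{12}\eta(t),\qquad|u_l-\xi_l|\le KN^{20}\eta(t).$$
The state $\xi$ changes only at the end of a full period, by $\alpha$ times the length of that period times $u_l-\xi_l$. Thus $\xi$ and $u$ oscillate by at most $KN^{20}\eta(t)$ on $[t-\tau/2,t]$.

Let $0<a\le\tau/2$, $I=[t-a,t]$, $\bar v=\max_I|\dot q|$ and $A=M(q(t))^{-1}(u(t)-G(q(t)))$. By (3) and (10), on $I$ we have
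$$|\ddot q-A|\le\beta:=K_2\big(N^{20}\eta(t)+N\bar v\big),$$
with $K_2$ independent of $a$. The second and first differences of $q$ on $I$ give
$$|A|\le K\eta(t)/a^2+\beta,\qquad\bar v\le K\eta(t)/a+a(|A|+\beta).$$
Hence $\bar v\le K\eta(t)/a+2a\beta$. Choose $a=N^{-1}\min\{\tau/2,1/(4K_2)\}$. Then $\bar v\le KN^{19}\eta(t)$ and $|A|\le KN^{20}\eta(t)$, which proves (11).

Steps 3–5 show that, for large $N$, a stage that ends in finite time must satisfy
$$J_N:=\sum_{s_N<t_k\le s_{N+1}}|\Delta^k|>N^{-12}.\tag{12}$$
Suppose instead that $s_{N+1}<\infty$ and $J_N\le N^{-12}$. Shift time so that $s_N=0$. All times in these steps lie in $[0,s_{N+1}]$. Put $\bar r=r(0)$ and write $\eta(0)=e^{\gamma N^3}\eta_-$. Applying (11) at the end of the previous stage gives
$$|q(0)-\bar r|+|\dot q(0)|+|\xi_0-G(q(0))|\le KN^{20}\eta_-.\tag{13}$$

*Step 3: braking and approach.* By (2) and (10), for every $d\in\Omega_N$,
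$$(u_l-d)^T(w_l-v_l)\le\kappa^{-1}(u_l-d)^T(\xi_l-u_l)\le KN^{-7}|u_l-\xi_l|\le KN^{-6}.\tag{14}$$
Let $v(t)=\Pi_{N^{-2}\mathbb B}(\alpha(\bar r-q(t)))$. For $l\ge1$ and $t\in[\sigma_l,\sigma_{l+1})$, we have $|w_l-\dot q(t)|+|v_l-v(t)|\le KN^{-11}$. Thus
$$(u-d)^T(\dot q-v)\le KN^{-6}\qquad(t\ge h,\ d\in\Omega_N).\tag{15}$$

We use the following comparison. If $Y\ge0$ is absolutely continuous and $\dot Y\le-2c\sqrt Y+\epsilon$ almost everywhere, then for $t\ge t'$,
$$\sqrt{Y(t)}\le\max\{\epsilon/c,\ \sqrt{Y(t')}-c(t-t')/2\}.$$
Below, $x/|x|$ is read as $0$ when $x=0$.

First take $d=G(q)-\delta\dot q/|\dot q|$ in (15). Since $|u-d|\,|v|\le K/N$, we obtain
$$\dot T=\dot q^T(u-G)\le-\delta|\dot q|+K/N.$$
As $T(h)\le KN$, it follows that $|\dot q|\le K/N$ for $t\ge N$.

For such $t$ we have $|\dot v|\le\alpha|\dot q|\le K/N$ almost everywhere. Let $Y=\frac12|\dot q-v|_{M(q)}^2$ and take $d=G(q)-\delta(\dot q-v)/|\dot q-v|$. Skew symmetry and (15) give
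$$\dot Y=(\dot q-v)^T(u-G-M\dot v-Cv)\le-\tfrac\delta2|\dot q-v|+KN^{-6}.$$
So $|\dot q-v|\le KN^{-6}$ for $t\ge N+1$. From then on,
$$\tfrac d{dt}|q-\bar r|\le-\min\{N^{-2},\alpha|q-\bar r|\}+KN^{-6}.$$
After a further time of at most $KN^2$, and for the rest of the stage, we therefore have
$$|q-\bar r|+|\dot q|\le KN^{-6}.\tag{16}$$

Define a sampling instant $t_*$ as follows.

- If $\eta_-\ge e^{-N}$, let $t_*$ be the first multiple of $h$ that is at least $N^3/2$.
- If $\eta_-<e^{-N}$, let $t_*=0$. In this case (10) and (13) give $|q-\bar r|+|\dot q|\le KN^{-11}$ on $[0,h]$. The three comparisons above then start within their final bounds, so no waiting time is needed.

In both cases (16) holds for $t\ge t_*$.

*Step 4: $\chi_2$ stays negative.* For $\sigma_l\ge t_*$, put $\bar M=M(\bar r)$, $\dot q_l=\dot q(\sigma_l)$ and
$$e_l=q_l-r_l,\qquad z_l=\dot q_l+\alpha e_l,\qquad\varepsilon_l=w_l-\dot q_l,\qquad\zeta_l=\xi_l-G(q_l)-\alpha\bar M\dot q_l,$$
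$$\varphi_l=u_l-G(q_l),\qquad F_l=|e_l|+|\zeta_l|+\kappa|z_l|+\kappa|\varepsilon_l|.$$
By (16), $v_l=-\alpha e_l$. Hence
$$u_l=\Pi_{\Omega_N}\big(G(q_l)-\kappa z_l+\zeta_l+\alpha\bar M\dot q_l-\kappa\varepsilon_l\big).$$
Let $\pi_l=\Pi_{\Omega_N}(G(q_l)-\kappa z_l)-G(q_l)$. Then
$$|\pi_l|\le\kappa|z_l|,\qquad|\varphi_l-\pi_l|\le K(|e_l|+|z_l|+|\zeta_l|)+\kappa|\varepsilon_l|.$$

Since $|z_l|\le KN^{-6}$, we can choose $\lambda=cN^6<\kappa$ with $\lambda|z_l|\le\delta$. The point $G(q_l)-\lambda z_l$ is then its own projection, so monotonicity gives $z_l^T\pi_l\le-\lambda|z_l|^2$. Expanding the square and using $h\kappa^2=O(N^4)$, we obtain
$$|z_l+h\bar M^{-1}\pi_l|_{\bar M}\le(1-chN^6)|z_l|_{\bar M}.\tag{17}$$

On the $l$th sampling interval, (3) and (16) give $\sup|\ddot q|\le K(|\varphi_l|+\sup|\dot q|)$. Also $\sup|\dot q|\le|\dot q_l|+h\sup|\ddot q|$. So both suprema are at most $KF_l$. Using (16) again,
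$$\bar M\ddot q-\varphi_l=(\bar M-M(q))\ddot q-C\dot q-(G(q)-G(q_l))=O(N^{-6}F_l).$$
Integration over a full period yields
$$\bar M(\dot q_{l+1}-\dot q_l)=h\varphi_l+O(hN^{-6}F_l),\qquad q_{l+1}-q_l=h\dot q_l+O(h^2F_l).$$
Moreover $\xi_{l+1}-\xi_l=\alpha h(\varphi_l-\zeta_l-\alpha\bar M\dot q_l)$, so $\varphi_l$ cancels in the update of $\zeta_l$. Let $j_l$ be the total size of the jumps of $r$ in $(\sigma_l,\sigma_{l+1}]$. With (17), we get
$$\begin{aligned}
|e_{l+1}|&\le(1-\alpha h)|e_l|+h|z_l|+Kh^2F_l+j_l,\\
|\zeta_{l+1}|&\le(1-\alpha h)|\zeta_l|+Kh\big(|e_l|+|z_l|+N^{-6}F_l\big),\\
|z_{l+1}|_{\bar M}&\le(1-chN^6)|z_l|_{\bar M}+Kh\big(|e_l|+|z_l|+|\zeta_l|+\kappa|\varepsilon_l|+N^{-6}F_l\big)+Kj_l,\\
|\varepsilon_{l+1}|&\le KhF_l.
\end{aligned}$$

Take the Lyapunov function
$$V_l=|e_l|+N^{-1}|\zeta_l|+N^{-2}|z_l|_{\bar M}+N^{-5}|\varepsilon_l|.$$
In the weighted sum of the four inequalities, the coefficient of $F_l$ is at most $KhN^{-5}$. After $F_l$ is expanded, the four terms of $V_l$ are multiplied by at most
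$$1-\alpha h+Kh/N,\qquad1-\alpha h+Kh/N,\qquad1-chN^6+KhN^5,\qquad K/N,$$
respectively. Since $\alpha=2\gamma$, for large $N$ we obtain
$$V_{l+1}\le(1-\gamma h)V_l+\tfrac32j_l.\tag{18}$$

At $t_*$ we have $V\le\min\{K,\eta(t_*)/2\}$. If $t_*=0$, this follows from (13). Otherwise $V\le K$ by (10) and (16), while $\eta\ge e^{\gamma N^3/2-N-\gamma h}$ on $[0,t_*]$. The last bound exceeds $\operatorname{diam}Q$, so it also shows that $\chi_2<0$ on $[0,t_*]$.

We have $\eta(\sigma_{l+1})\ge e^{-\gamma h}(\eta(\sigma_l)+2j_l)$. By (18) and induction, $V_l\le\frac45\eta(\sigma_l)$ whenever $\sigma_l\ge t_*$. For $t\in(\sigma_l,\sigma_{l+1}]$, let $j$ be the total size of the jumps of $r$ in $(\sigma_l,t]$. Since $|\dot q_l|\le KN^2V_l$ and $F_l\le KN^{13}V_l$,
$$|q(t)-r(t)|\le|e_l|+h|\dot q_l|+Kh^2F_l+j\le(1+KN^{-10})V_l+j<e^{-\gamma h}(\eta(\sigma_l)+2j)\le\eta(t).$$
Thus $\chi_2<0$ throughout the stage.

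*Step 5: $\chi_1$ stays negative.* Let $t\in(\sigma_{\bar l},\sigma_{\bar l+1}]$. We first show that
$$h\sum_{l\le\bar l}|u_l-\xi_l|+\int_0^t|\ddot q|\le KN^4.\tag{19}$$
By (10), the sampling intervals with $\sigma_l<N^3$ contribute at most $KN^4$. On each later interval, $|u_l-\xi_l|+|\ddot q|\le KF_l\le KN^{13}V_l$. By (18),
$$h\sum_{\sigma_l\ge N^3}V_l\le K\big(e^{-\gamma N^3/2}+J_N\big)\le KN^{-12}.$$
This proves (19).

Let $\hat u_l$ maximize $d^T(r_l-q_l)$ over $d\in\Omega_N$. Since $v_l$ is a nonnegative multiple of $r_l-q_l$, we have $(u_l-\hat u_l)^Tv_l\le0$. So (14) gives
$$(u_l-\hat u_l)^Tw_l\le KN^{-7}|u_l-\xi_l|.$$
For $l\ge1$, subadditivity of $S$ and the choice of $\hat u_l$ give
$$\nu_N\big(\Lambda(\sigma_l)-\Lambda(\sigma_{l-1})\big)\le S_{\Omega_N}(r_l-q_l)-S_{\Omega_N}(r_l-q_{l-1})\le-h\hat u_l^Tw_l.$$
The work done on $[\sigma_{l-1},\sigma_l]$ is exactly $hu_{l-1}^Tw_l$. By (10), the last interval $(\sigma_{\bar l},t]$ adds at most $KN^2h$ to $E_N$. The two boundary terms produced by shifting the summation index obey the same bound. Consequently,
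$$E_N(t)\le h\sum_{l=1}^{\bar l}(u_l-\hat u_l)^Tw_l+h\sum_{l=1}^{\bar l-1}u_l^T(w_{l+1}-w_l)+KN^2h.$$
Since $|w_{l+1}-w_l|\le\int_{\sigma_{l-1}}^{\sigma_{l+1}}|\ddot q|$, estimate (19) gives
$$E_N(t)\le K\big(N^{-3}+N^{-7}+N^{-10}\big)<N^{-2}.$$
So no trigger function is nonnegative at $s_{N+1}$. This contradiction proves (12).

*Step 6: counting the stages.* By (12), every completed stage with large $N$ has $J_N^{1/12}>1/N$. On the other hand,
$$\sum_NJ_N^{1/12}\le\sum_k|\Delta^k|^{1/12}\le R.$$
Since the harmonic series diverges, there are at most $K$ stages. By Step 1, the last stage lasts forever. The required estimate now follows from (11). $\square$

*Proof of Theorem 3.1.* By (4), a bounded time interval contains finitely many broadcasts. Applying Lemma 3.3 with the waypoints frozen after each successive broadcast shows that the closed loop is defined on $[0,\infty)$. By (6), $u_i\in U_i$.

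All event times are finite, by induction on $k$. Indeed, suppose that all $t_k^j$ are finite and $t_{k+1}^i=\infty$. Then $r_i$ has finitely many jumps, so agent $i$ has finitely many stages and $\eta_i\to0$. Since $b_i^k>0$, the condition in (4) is eventually met, a contradiction.

Lemma 3.2 and (4) now give (ii). Lemma 3.2 also gives $|\Delta_i^k|\le K\rho^k$. Hence Lemma 3.3 applies with one $R$ for the whole bounded set of initial states. Each of the at most $K$ stages has positive length and periodic sampling, which gives (iii).

To prove (i), we bound the time lost in waiting for the mechanics. Fix an agent. Let $\ell_k\ge0$ be the amount by which $t_{k+1}$ exceeds the later of $t_k+\tau$ and the arrival time of the last message $x_j^k$. Let $\psi_k\ge1$ be the product of the factors applied to $\eta$ during $[t_k,t_{k+1})$. By (iii), $\prod_k\psi_k\le K$. Put
$$B_k=\max\{5,\eta(t_k)/b^k\},\qquad X_k=B_k\psi_ke^{-2-\gamma\ell_k},$$
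where $\eta(t_k)$ is taken after the waypoint change and before any multiplication.

Since $\gamma\tau=2$, we have $\eta(t_{k+1}-)\le X_kb^k$. Also $\sqrt2\,b^{k+1}\ge\max\{b^k,|\Delta^{k+1}|\}$. Hence
$$B_{k+1}\le\max\{5,\sqrt2X_k+2\sqrt2\}\le5\max\{1,X_k\}.$$
If $\ell_k>0$, then $\eta\ge|q-r|>b^k$ just before $t_{k+1}$, so $X_k\ge1$. Since $5<e^2$, in every case
$$B_{k+1}\le B_k\psi_ke^{-\gamma\ell_k}.$$
As $B_0=5\le B_k$, we conclude that $\gamma\sum_k\ell_k\le\ln\prod_k\psi_k\le K$.

The times $\bar t_k=\max_it_k^i$ satisfy $\bar t_{k+1}\le\bar t_k+\max\{\tau,\tau_d\}+\sum_i\ell_k^i$. Therefore
$$t_k^i\le k\max\{\tau,\tau_d\}+K,\qquad\rho^k\le Ke^{-\mu t_{k+1}^i}.$$
Lemma 3.2 then gives $|r_i(t)-p^*|\le Ke^{-\mu t}$ and $|\Delta_i^k|\le Ke^{-\mu t_k^i}$. Since $b_i^k\ge2^{-k/2}$, we have $\rho\ge2^{-1/2}$, so $\mu<\gamma$. The events are at least $\tau$ apart, and thus
$$\eta_i(t)\le K\Big(e^{-\gamma t}+\sum_{0<t_k^i\le t}e^{-\mu t_k^i}e^{-\gamma(t-t_k^i)}\Big)\le Ke^{-\mu t}.$$
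Now (i) follows from Lemma 3.3 and the local Lipschitz continuity of $G_i$. $\square$

The next result shows that knowledge of the model and of the full state would not allow smaller torque sets, except possibly when $G$ touches the boundary of $U$.

**Proposition 3.4.** *Consider one agent (3), with $U$ compact and convex and with arbitrary measurable inputs $u(t)\in U$.*

*(a) If $G(p)\notin U$, then no solution satisfies $q\to p$ and $\dot q\to0$.*

*(b) Suppose that $G(q)\in U$ for all $q$, but Assumption 2.3(b) fails. Then there are a smooth inertia matrix and an initial state from which no input makes $q$ converge.*

*Proof.* (a) By separation, there are a vector $a$ and $c>0$ with $a^T(u-G(q))\ge c$ for all $u\in U$ and all $q$ near $p$. Along a solution converging to $(p,0)$, we have $\frac d{dt}(M\dot q)=u-G+O(|\dot q|^2)$. This forces $a^TM\dot q\to\infty$, a contradiction.

(b) Let $\Phi(q)=P(q)+S_U(-q)$. Since $G\in U$, the function $\Phi$ is nondecreasing along rays from the origin. Choose points $p_j$ with $|p_j|\to\infty$, $\Phi(p_j)\le A$ for some $A$, and $p_j/|p_j|\to a$. By monotonicity and continuity, $\Phi(xa)\le A$ for all $x\ge0$.

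Write $q=xa+z$ with $z\perp a$, and take the kinetic energy $\frac12(\dot x^2+e^x|\dot z|^2)$. With the subscript $\perp$ denoting the component orthogonal to $a$, the equations of motion are
$$\ddot x=a^T(u-G)+\tfrac12e^x|\dot z|^2,\qquad\tfrac d{dt}(e^x\dot z)=(u-G)_\perp.$$
Start from $q=0$, $\dot z=0$ and $\dot x=v_0>2$, and let $\bar u=\max_{u\in U}|u|$. As long as $\dot x\ge1$, we have $x\ge t$. Hence $|\dot z|\le2\bar ute^{-t}$ and $\int|\dot z|\le2\bar u$. During this time,
$$\tfrac d{dt}\big[\tfrac12\dot x^2+P(q)+xS_U(-a)\big]\ge G^T\dot z\ge-\bar u|\dot z|,\qquad P(q)+xS_U(-a)\le A+2\bar u^2.$$
Thus $\frac12\dot x^2\ge\frac12v_0^2+P(0)-A-4\bar u^2$. For large $v_0$ this gives $\dot x\ge2$, so $\dot x\ge1$ persists as long as the solution exists. $\square$

**Remark 3.5.** For smooth EL models, the hypotheses of [1, Theorem 3.1] imply Assumptions 2.2 and 2.3, with $U_i=\mathbb R^m$ and $\tau_d=0$. Theorem 3.1 retains global exponential convergence and the exclusion of Zeno behavior. It does so without the model, the velocities, the continuous torque updates or the global gain conditions. When $\tau_d=0$, every exponent is attained by taking $\tau$ small enough, whatever the admissible torque limits.

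**Remark 3.6.** The mechanics do affect the constant $K$. Unlike the prefactor in [1], it is not explicit and need not grow linearly with the initial state. Under torque limits, linear growth is impossible: a unit mass starting at rest at distance $R$ needs time of order $\sqrt R$ to halve that distance. The theorem also requires exact measurements and continuous local monitoring of position. The powers of $N$ were chosen to simplify the proof and are not practical tuning advice.

## 4. EXAMPLE

The following example is analytical. Take five copies of the two-link arm of [1], with $q=(q_x,q_y)$ and
$$M(q)=\begin{bmatrix}1.301+0.512\cos q_y&0.096+0.256\cos q_y\\0.096+0.256\cos q_y&0.096\end{bmatrix},$$
on any connected graph. Let
$$f_i(p)=\tfrac12(c_i^Tp-\beta_i)^2,\qquad c_i=\big(\cos\tfrac{2\pi i}5,\ \sin\tfrac{2\pi i}5\big)^T.$$
No $f_i$ is strongly convex, so the theorem of [1] does not apply. Assumption 2.2 holds with $\theta_i=1$ and $\omega=5/2$, and $p^*=\frac25\sum_i\beta_ic_i$. Let $U_i=[-\bar u_1,\bar u_1]\times[-\bar u_2,\bar u_2]$.

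In a horizontal plane $P_i=0$, and Theorem 3.1 applies for arbitrarily small $\bar u_1,\bar u_2>0$. In a vertical plane $P_i=k_1\sin q_x+k_2\sin(q_x+q_y)$, with unknown $k_1,k_2>0$. The theorem then applies whenever
$$\bar u_1>k_1+k_2,\qquad\bar u_2>k_2,$$
with the same control law and the same exponent $\mu$. If either inequality is strictly reversed, Proposition 3.4(a) shows that no controller can handle $p^*=0$.

Finally, the torque updates cannot be scheduled in advance for the whole class (3). Take $m=1$, $M(q)=(1+q^2)^{-2}$, $P=0$, $U=[-1,1]$ and $q(0)=0$. This agent satisfies Assumption 2.3. A position-feedback controller chooses its first torque $u_0$ without knowing $\dot q(0)$, so we may take $\dot q(0)\ne0$ with $u_0\dot q(0)\ge0$. While $u_0$ is held, the kinetic energy $\frac12(\frac d{dt}\arctan q)^2$ does not decrease. The agent therefore escapes to infinity unless the torque is changed within time $\pi/(2|\dot q(0)|)$. Every holding time fixed in advance fails for some initial velocity, whereas the events (7) succeed for all of them.

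## 5. CONCLUSIONS

Under Assumptions 2.2 and 2.3, one event-triggered position-feedback controller achieves global exponential optimal consensus for fully actuated EL agents with completely unknown smooth models. It uses piecewise constant torques and respects a prescribed time between broadcasts. Its exponent is independent of the mechanics. Its conditions on compact convex torque sets are necessary, up to the boundary case, for covering all costs, inertia matrices and initial states. That boundary case, measurement noise and underactuated agents are not treated here.
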